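\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Nmin}{N_{\min}}

\begin{document}

\title{Estimating Omissions When Searchers Agree on\\ What Is Hard to Find}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mark-recapture estimates of Petersen and Lincoln have long been known to run low when some items are harder to find than others. The usual corrections take the searchers to be identical, or related by a specified formula. Here we assume only that finds are independent and that the $k$ searchers agree on the unknown order of difficulty of the items. Suppose that searcher $j$'s chance of a find varies between items by at most a factor $\Gamma_j$. For even $k$ we prove that the smallest such population with the same expected counts has at least a fraction $\tanh^2\bigl(\sum_j\artanh\Gamma_j^{-1/2}\bigr)$ of the true size, and that this fraction is best possible. If all chances are at least $\varepsilon$, the exact worst case for every $k\ge2$ is $\tanh^2(k\artanh\sqrt\varepsilon)$, the same as for identical searchers. For small $\varepsilon$, the expected counts of order $\varepsilon^{-1/2}$ searchers therefore fix the total to a given relative accuracy, whereas order $\varepsilon^{-1}$ are needed without agreement. The proof solves a Chebyshev problem on two arbitrary monotone curves, using periodic Jacobi matrices. Finite-sample confidence limits are given that attain the bound in large populations.
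\end{abstract}

\section{Introduction}

The overlap between two searches of one collection indicates how much both have overlooked. If searchers A and B find $N_A$ and $N_B$ items, with $N_{AB}$ in common, the Lincoln--Petersen estimate of the total is
\begin{equation}\label{LP}
N\approx\frac{N_AN_B}{N_{AB}}.
\end{equation}
Webster and Kemp (2013), who wanted to know how many papers a literature review omits, replaced (\ref{LP}) by exact posterior moments. Their searchers may differ in skill, but their items must be equally easy to find. They observe that without this assumption the estimates are to be read as lower bounds, and they leave the size of the shortfall open. Anyone planning a search needs to know how large that shortfall can be, and how many more searchers it takes to remove it.

The downward bias is well understood for two lists (Sekar and Deming 1949; Kadane, Meyer and Tukey 1999). With more lists the total is still not identifiable (Link 2003), and attention has turned to lower bounds. For identical searchers these come from a moment problem in one variable (Chao 1987; Mao and Lindsay 2007; Mao 2008). Unequal searchers are usually handled by specifying how skill and difficulty combine, as in the logistic or Rasch model (Fienberg, Johnson and Junker 1999; Rivest and Baillargeon 2007; Mao, Huang and Zhang 2017). Johndrow, Lum and Manrique-Vallier (2016) use a probit model to count the items whose chance of detection exceeds a threshold. It is hard to justify any such formula for a particular team of reviewers, traps or registers.

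We keep only the ordering that these models have in common. Let $p_{ij}$ be the probability that searcher $j$ finds item $i$. We say that the $k$ searchers \emph{agree} if the items can be numbered so that
\begin{equation}\label{agree}
p_{1j}\le p_{2j}\le\dots\le p_{Nj}\qquad\text{for every }j.
\end{equation}
The numbering is unknown. One searcher's performance may decline gradually with difficulty, and another's may collapse at a threshold. With independent finds, this is the monotone latent variable model of Mokken (1971) and Holland and Rosenbaum (1986).

Let $\Nmin$ be the smallest size of a population that satisfies (\ref{agree}) and reproduces the expected overlaps. For two searchers it is (\ref{LP}) evaluated at the expected counts. Our main result is that if $0<u_j\le p_{ij}\le v_j\le1$ with $u_j<v_j$, and either $k$ is even or every $v_j=1$, then
\begin{equation}\label{main}
N\tanh^2\Bigl(\sum_{j=1}^k\artanh\sqrt{u_j/v_j}\Bigr)\le\Nmin\le N,
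\end{equation}
and the constant cannot be improved. The definition of $\Nmin$ does not use $u_j$ or $v_j$. For even $k$ only their ratios matter, so (\ref{main}) applies however small a fraction of the items is found. When every $v_j=1$ the worst case occurs within the Rasch model, so adding that model to (\ref{agree}) would not improve the guarantee.

Two special cases are classical. For $k=2$, (\ref{main}) follows from the inequalities of Chebyshev and Karamata (1948). For identical searchers, compared only with other populations that have identical searchers, it follows from the extremal property of Chebyshev polynomials. That argument is used for inclusion--exclusion by Linial and Nisan (1990), and for unseen species by Wu and Yang (2019). Under (\ref{agree}) there is no common variable in which to write a Chebyshev polynomial. The true population lies on one monotone curve in $k$ dimensions, and a rival explanation lies on another. The new step is to construct a polynomial, of degree one in each coordinate, that does on these two curves what Chebyshev's does on the diagonal. Li and Yang (2026) use a polynomial of this type in a calibration problem, but on a simplex where the coordinates are ordered. That corresponds to ranking the searchers rather than the items.

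Section \ref{form} formulates the problem. Section \ref{results} gives the exact worst case, compares it with what other assumptions allow, and works through examples. Section \ref{sampling} allows for sampling error and finds how many weak searchers are needed in a finite population. Section \ref{conc} draws conclusions, and the longer proofs are in the appendices.

\section{Formulation}\label{form}

\subsection{Searchers who agree}

Throughout, $k\ge2$, and the events ``searcher $j$ finds item $i$'' are mutually independent. The \emph{profile} of an item is the vector $p\in[0,1]^k$ of its probabilities of being found. Inequalities between vectors are meant in every coordinate. We write $\one=(1,\dots,1)$ and $[u,v]=\{p:u\le p\le v\}$. A \emph{chain} is a set of vectors in which any two are comparable.

A \emph{population} is a finitely supported positive measure $\mu$ on $[0,1]^k$, and its size is its total mass $|\mu|$. It is \emph{agreeing} if its support is a chain, which restates (\ref{agree}). An \emph{actual} population has whole numbers of items at each profile. Fractional weights are allowed otherwise, since they describe the proportions in a large population.

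\subsection{What the counts determine}

For each non-empty set $S$ of searchers we observe the number $n_S$ of items found by exactly the members of $S$. Its expectation is
\[
m_S(\mu)=\int\pi_S\,d\mu,\qquad \pi_S(p)=\prod_{j\in S}p_j\prod_{j\notin S}(1-p_j).
\]
Let $n$ and $m(\mu)$ be the vectors of these $2^k-1$ numbers. Two populations are \emph{indistinguishable} if $m(\mu)=m(\mu')$. For an agreeing $\mu$, the best lower bound that the expected counts and agreement can supply is
\begin{equation}\label{Nmin}
\Nmin=\inf\{|\mu'|:\ \mu'\text{ is agreeing and }m(\mu')=m(\mu)\}.
\end{equation}
For $k=2$, Chebyshev's sum inequality gives $|\mu'|\int p_1p_2\,d\mu'\ge\int p_1\,d\mu'\int p_2\,d\mu'$, with equality when there is a single profile. So (\ref{Nmin}) reduces to (\ref{LP}) whenever the expected overlap is positive.

A polynomial $F(p)$ is \emph{multi-affine} if it has degree at most one in each $p_j$. We write $\|F\|$ for the sum of the absolute values of its coefficients. Any such polynomial equals $\sum_SF(\one_S)\pi_S(p)$, where $\one_S$ is the indicator vector of $S$ and the sum includes $S=\emptyset$. If $F(0)=1$, it follows that
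\begin{equation}\label{obs}
\int(1-F)\,d\mu=\sum_{S\ne\emptyset}\bigl(1-F(\one_S)\bigr)m_S(\mu).
\end{equation}
In particular, two populations are indistinguishable exactly when they give the same integral to every multi-affine polynomial that vanishes at $0$.

\section{Results}\label{results}

\subsection{The worst case of (\ref{Nmin})}

For vectors with $0<u_j<v_j$ for every $j$, define
\begin{equation}\label{Lambda}
\rho_j=\sqrt{u_j/v_j},\qquad \Lambda=\sum_{j=1}^k\artanh\rho_j .
\end{equation}
It is convenient to allow $v_j>1$.

\begin{theorem}\label{T1}
Let $\mu$ and $\mu'$ be indistinguishable agreeing populations. Suppose that every profile of $\mu$ lies in $[u,v]$ or in $[0,u]$. If $k$ is odd, suppose also that every profile of $\mu'$ is at most $v$, as is automatic when $v\ge\one$. Then
\begin{equation}\label{ineq}
|\mu'|\ge\mu([u,v])\tanh^2\Lambda .
\end{equation}
For every $k\ge2$ and $0<u<v\le\one$, equality holds for a pair of non-zero, indistinguishable, agreeing populations that are both supported in $[u,v]$.
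\end{theorem}

This contains (\ref{main}). For odd $k$ the extra condition can also be avoided by ignoring one searcher. Because harder items are permitted in $[0,u]$, the theorem says something about every agreeing population.

\begin{corollary}\label{C1}
Let an agreeing population have size $N$, and let $N_\varepsilon$ be the number of its items that every searcher finds with probability at least $\varepsilon$. Then for all $0<\varepsilon<1$,
\[
N_\varepsilon\tanh^2\bigl(k\artanh\sqrt\varepsilon\bigr)\le\Nmin\le N,
\]
and the constant is best possible, even among populations with $N_\varepsilon=N$.
\end{corollary}

\begin{proof}
If $N_\varepsilon>0$, let $u$ be the smallest profile with $u\ge\varepsilon\one$. Every profile is comparable with $u$. Apply Theorem \ref{T1} with $v=(1+\eta)\one$ and let $\eta\downarrow0$. The case of equality with $u=\varepsilon\one$ and $v=\one$ shows that the constant is best possible.
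\end{proof}

An item is likely to be \emph{found} only if its average chance per searcher is at least of order $1/k$. Corollary \ref{C1} shows that $\Nmin$ already \emph{counts} nearly as many items as have all their chances well above $1/k^2$.

The inequality (\ref{ineq}) rests on the following result, which is proved in Appendices \ref{jacobi} and \ref{poly}.

\begin{lemma}\label{L1}
Let $\cC\subset[u,v]$ and $\cC'\subset\R^k$ be finite chains. If $k$ is odd, suppose that $p\le v$ for all $p\in\cC'$. There is a multi-affine polynomial $F$ with $F(0)=1$ and $\|F\|\le\prod_j(1+1/u_j)$ such that
\[
F\ge0\ \text{ on }\cC',\qquad F\le\sech^2\Lambda\ \text{ on }\cC,\qquad F\le1\ \text{ on }[0,u].
\]
If $u\le\one$, $v=u+2\cdot\one$, and both chains lie in $[0,1]^k$, we can also require $\|F\|\le16^k$.
\end{lemma}

Take $\cC$ to be the profiles of $\mu$ in $[u,v]$, and $\cC'$ to be the profiles of $\mu'$. Then (\ref{obs}) gives
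\begin{equation}\label{deduce}
|\mu'|\ge\int(1-F)\,d\mu'=\int(1-F)\,d\mu\ge\mu([u,v])\tanh^2\Lambda ,
\end{equation}
which is (\ref{ineq}). The case of equality is constructed next.

\subsection{The extremal populations}\label{extremal}

Consider the increasing curve from $u$ to $v$ given by
\begin{equation}\label{curve}
p_j(t)=\frac{u_j}{1-t+\rho_j^2t},\qquad0\le t\le1 .
\end{equation}
Put $q(t)=\prod_j(1-t+\rho_j^2t)$. This is positive on $[0,1]$, with leading coefficient $q_k=(-1)^k\prod_j(1-\rho_j^2)$. Let $\mathcal R$ be the space of functions $P/q$ with $P$ a polynomial of degree at most $k$. If $g$ is multi-affine, then $g(p(t))$ belongs to $\mathcal R$ and has the value $g(0)$ at $t=\infty$.

For any nodes $0\le t_0<\dots<t_k\le1$, Lagrange's formula for the coefficient of $t^k$ in $P$ gives
\begin{equation}\label{lagrange}
r(\infty)=\sum_{l=0}^k(-1)^lw_l\,r(t_l)\quad(r\in\mathcal R),\qquad
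w_l=\frac{q(t_l)}{|q_k|\prod_{h\ne l}|t_l-t_h|}>0 .
\end{equation}
We apply this to the Chebyshev--Markov rational function (see Borwein and Erd\'elyi 1995),
\[
M(t)=\frac{\prod_j\bigl(\sqrt{1-t}+i\rho_j\sqrt t\bigr)^2+\prod_j\bigl(\sqrt{1-t}-i\rho_j\sqrt t\bigr)^2}{2q(t)} .
\]
Odd powers of the square roots cancel, so $M\in\mathcal R$. Comparing leading coefficients gives
\begin{equation}\label{Minf}
M(\infty)=\frac{\prod_j(1+\rho_j)^2+\prod_j(1-\rho_j)^2}{2\prod_j(1-\rho_j^2)}=\cosh2\Lambda .
\end{equation}
On $[0,1]$ we have $M(t)=\cos\bigl(2\sum_j\arctan(\rho_j\sqrt{t/(1-t)})\bigr)$, and the angle increases from $0$ to $k\pi$. Hence $|M|\le1$ there, and we can choose nodes with $M(t_l)=(-1)^l$.

For these nodes, let $\mu$ put weight $w_l$ at $p(t_l)$ for each even $l$, and let $\mu'$ do the same for each odd $l$. Both populations are agreeing and lie in $[u,v]$. By (\ref{lagrange}) they give the same integral to every multi-affine $g$ with $g(0)=0$, so they are indistinguishable. Taking $r=1$ and $r=M$ in (\ref{lagrange}) gives
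\[
|\mu|-|\mu'|=1,\qquad|\mu|+|\mu'|=\cosh2\Lambda .
\]
Thus $|\mu|=\cosh^2\Lambda$ and $|\mu'|=\sinh^2\Lambda$, which completes the proof of Theorem \ref{T1}.

When $v=\one$, the odds against a find on (\ref{curve}) are $(1-t)(1-u_j)/u_j$, an item factor times a searcher factor. This is the Rasch model, with certain detection included as the end point. When $u$ and $v$ are multiples of $\one$, the extremal searchers are identical.

\subsection{Comparison with other assumptions}

Dropping agreement removes the square roots from (\ref{Lambda}), even if the box $[u,v]$ is known.

\begin{proposition}\label{P1}
Let $0<u<v\le\one$, and let $\mu$ and $\mu'$ be indistinguishable populations in $[u,v]$, not necessarily agreeing. Then
\[
|\mu'|\ge|\mu|\tanh\Bigl(\sum_j\artanh\frac{u_j}{v_j}\Bigr),
\]
and equality is attained by a non-zero pair.
\end{proposition}

\begin{proof}
On $[u,v]$ the polynomial $F=\prod_j\{1-2p_j/(u_j+v_j)\}$ has modulus at most $\delta=\prod_j(v_j-u_j)/(v_j+u_j)$. By (\ref{obs}), $|\mu|-|\mu'|\le\delta(|\mu|+|\mu'|)$, and this rearranges to the stated bound. For equality, give the points $u_j$ and $v_j$ the signed weights $v_j/(v_j-u_j)$ and $-u_j/(v_j-u_j)$. These have total $1$ and first moment $0$. Their product over $j$ has total variation $1/\delta$, and its positive and negative parts are the required populations.
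\end{proof}

In the other direction, one might strengthen agreement by assuming that the searchers are identical. If the expected counts are symmetric in the searchers, as that assumption requires, it adds no information at all.

\begin{proposition}\label{P2}
Let $\mu$ be agreeing, and suppose that $m_S(\mu)$ depends only on the number of searchers in $S$. Then $\mu$ is indistinguishable from a population of the same size whose profiles are all multiples of $\one$.
\end{proposition}

The proof is in Appendix \ref{exch}. For symmetric counts, $\Nmin$ is therefore the sharpest lower bound for binomial mixtures (Mao 2008; Farcomeni and Tardella 2012). The definition (\ref{Nmin}) extends both that bound and (\ref{LP}).

\subsection{Examples}

Suppose that each searcher is at most four times as likely to find the easiest item as the hardest. Then $\rho_j=1/2$, and for even $k$ the fraction in (\ref{main}) is $\{(3^k-1)/(3^k+1)\}^2$. Two searchers are guaranteed only $64\%$ of the total. For instance, $400$ items with chance $1/4$ together with $100$ items with chance $1$ give the same expected counts as $320$ items with chance $5/8$. Four agreeing searchers are guaranteed over $95\%$, and six over $99.4\%$, however much their skills differ.

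The literature review reported by Webster and Kemp (2013) had $N_A=177$, $N_B=265$ and $N_{AB}=171$, so $271$ papers were found. As an illustration, treat these counts as expectations, and suppose that the reviewers agree and find each paper with probabilities of at least $0.4$ and $0.9$ respectively. Then $\Nmin\approx274.3$ and $\coth^2\Lambda=1.024$. The total is at most $280.9$, and roughly $3$ to $10$ papers were missed.

Table \ref{tab} shows how the value of agreement grows as the hardest items become harder.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
Smallest chance of a find, $\varepsilon$ & 0.25 & 0.1 & 0.01 & 0.001\\
\hline
Agreeing searchers (Corollary \ref{C1}) & 4 & 6 & 19 & 58\\
Arbitrary searchers, $\varepsilon$ known (Proposition \ref{P1}) & 6 & 15 & 148 & 1473\\
Counting only the items found & 9 & 22 & 230 & 2302\\
\hline
\end{tabular}
\end{center}
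\caption{\label{tab}The least number of searchers for which the lower bound from the expected counts is always at least $90\%$ of the total.}
\end{table}

\subsection{Limitations of the model}

Agreement excludes specialists with opposite strengths. Independence excludes searchers who confer, and items that are found in clusters. No upper bound for $N$ is possible without some restriction such as $u>0$, because items with profile $0$ leave no trace. Finally, (\ref{Nmin}) is a minimisation over a non-convex set of populations. We determine how accurate it is, but do not give an efficient algorithm for it or for the confidence limits below.

\section{Sampling errors and pooled searches}\label{sampling}

So far the counts have been replaced by their expectations. We now take an actual agreeing population of $N$ items and use only the observed counts $n$. The two theorems of this section are proved in Appendix \ref{samp}. Their error terms describe large populations, and are too conservative for a search of a few hundred items.

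\subsection{A fixed number of searchers}

For $0<\alpha<1$ put $\kappa=1+\sqrt{\log(1/\alpha)}$, and define
\begin{equation}\label{limit}
L_\alpha=\inf\bigl\{|\mu'|:\ \mu'\text{ is agreeing and }\|n-m(\mu')\|_2\le\kappa\sqrt{|\mu'|}\bigr\}.
\end{equation}
The set is non-empty, since weight can be added at the profile $0$. Lower limits of this kind were studied by Donoho (1988), and applied to species counts by Mao and Lindsay (2007).

\begin{theorem}\label{T2}
Let $0<u<v\le\one$, with $k$ even or $v=\one$.

(a) For an actual agreeing population $\mu$ of $N$ items with profiles in $[u,v]\cup[0,u]$, with probability at least $1-\alpha$,
\[
\mu([u,v])\tanh^2\Lambda-2^{1+k/2}\kappa\sqrt N\prod_j(1+1/u_j)\le L_\alpha\le N .
\]

(b) Let $L'$ be any function of the counts with $\Pr(L'\le N)\ge1-\alpha$ for every actual agreeing population in $[u,v]$. For each $\eta>0$ there are arbitrarily large such populations for which
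\[
\Pr\bigl(L'\le(\tanh^2\Lambda+\eta)N\bigr)\ge1-\alpha-\eta .
\]
\end{theorem}

Thus one confidence limit, defined without knowing $u$ or $v$, attains the best possible worst-case fraction as $N\to\infty$ in all of these boxes.

\subsection{Many weak searchers}

When $k$ is large there are too many cells for (\ref{limit}) to be useful. The remedy is to pool searchers into teams, with a team finding an item if any member does. Pooling preserves independence and agreement.

For each $2\le K\le k$, form $K$ disjoint teams of $\lfloor k/K\rfloor$ searchers in a way fixed in advance. Calculate (\ref{limit}) for the teams, with $\alpha$ replaced by $\alpha/\{K(K-1)\}$. Let $L^*_\alpha$ be the largest of these limits, and put
\[
R(N)=\min\bigl\{k\sqrt\varepsilon,\ \sqrt{k\varepsilon\log N},\ \log N\bigr\}.
\]

\begin{theorem}\label{T3}
There are absolute constants $C$, $N_0$ and $0<c\le1$ with the following properties.

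(a) For every $k\ge2$ and every actual agreeing population of $N\ge1$ items, with probability at least $1-\alpha$,
\[
N_\varepsilon-C\kappa Ne^{-cR(N)}\le L^*_\alpha\le N\qquad\text{for all }0<\varepsilon<1 .
\]

(b) Let $\bar N\ge N_0$, $0<\varepsilon\le1/4$ and $k\varepsilon\le(\log\bar N)/3600$. For any estimate $\hat N$ based on the counts, there is an actual population of $N\le\bar N$ items, with identical searchers and all chances at least $\varepsilon$, for which
\[
\Pr\Bigl(|\hat N-N|\ge\tfrac18\bar Ne^{-15R(\bar N)}\Bigr)\ge\tfrac13 .
\]
\end{theorem}

Part (b) adapts the moment-matching argument of Wu and Yang (2019). The new content is part (a), which reaches the same exponent, up to a constant factor, using only agreement.

As a function of $\log N$, $R$ has slope at most one, so $Ne^{-cR(N)}$ is non-decreasing in $N$. Consider agreeing populations of at most $\bar N$ items with all chances at least $\varepsilon\le1/4$, and let $\bar N\to\infty$ with $k$ and $\varepsilon$ free to vary. If $R(\bar N)\to\infty$, part (a) with $\alpha\to0$ slowly gives an error $o(\bar N)$ in probability, uniformly over these populations. If $R(\bar N)$ is bounded along a subsequence, then so is $k\varepsilon$, and part (b) shows that no estimate does this. An error $o(\bar N)$ is therefore achievable if and only if
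\begin{equation}\label{threshold}
k\sqrt\varepsilon\to\infty\qquad\text{and}\qquad k\varepsilon\log\bar N\to\infty .
\end{equation}

\section{Conclusions}\label{conc}

Our aim was to find how well omissions can be estimated when both items and searchers differ. If finds are independent and the searchers agree on the order of difficulty, the worst case is exactly $\tanh^2\Lambda$, provided $k$ is even or the upper bounds on the chances are $1$. Each searcher adds the term $\artanh\sqrt{u_j/v_j}$ to $\Lambda$, so the benefit of a larger team can be calculated before the search begins.

Given only a common lower bound $\varepsilon$ on the chances, agreement provides the same worst-case guarantee as identical searchers or a Rasch model. It reduces the number of searchers needed from order $1/\varepsilon$ to order $1/\sqrt\varepsilon$, as long as the population is large enough to satisfy the second condition in (\ref{threshold}).

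\appendix

\section{Periodic Jacobi matrices on two chains}\label{jacobi}

For $a,b\in\R^k$ and real $\phi$, let $J_\phi(a,b)$ be the $k\times k$ Hermitian matrix with quadratic form
\[
\sum_{j=1}^kb_j|y_j|^2-2\,\mathrm{Re}\sum_{j=1}^ka_j\bar y_jy_{j+1},\qquad y_{k+1}=e^{i\phi}y_1 .
\]
Write $J_+=J_0$ and $J_-=J_\pi$, both of which are real, and put $A=\prod_ja_j$. We write $X\preceq Y$ when $Y-X$ is positive semidefinite. Expanding the determinant gives
\begin{equation}\label{disc}
\det J_\phi(a,b)=\Delta(a,b)-2A\cos\phi ,
\end{equation}
where $\Delta$ is multi-affine in $b$ and does not depend on $\phi$.

Let $\lambda_1^\pm\le\dots\le\lambda_k^\pm$ be the eigenvalues of $J_\pm(a,b)$. They are continuous, and non-decreasing in each $b_j$. When every $a_j>0$ they have the standard ordering (van Moerbeke 1976; Teschl 2000, Chapter 7),
\begin{equation}\label{order}
\lambda_1^+<\lambda_1^-\le\lambda_2^-<\lambda_2^+\le\lambda_3^+<\lambda_3^-\le\cdots .
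\end{equation}
Indeed, (\ref{disc}) shows that $\Delta(a,b-\lambda\one)-z$ has only real zeros for every $z\in[-2A,2A]$. As $\lambda$ increases, $\Delta(a,b-\lambda\one)$ therefore crosses this interval $k$ times, starting from above.

Let $\sigma_l$ be the sign of $(-1)^l$. Put $e_0=\lambda_1^+$ and $e_l=\lambda_l^{\sigma_l}$ for $1\le l\le k$. For $a>0$ we have $e_0<e_1<\dots<e_k$. The eigenvalues $e_0$ and $e_k$ are simple, and are the smallest and largest terms in (\ref{order}).

\begin{lemma}\label{L2}
Let $\cC_+\subset[0,1]^k$ and $\cC_-\subset\R^k$ be finite chains. If $k$ is odd, suppose that $x\le\one$ for all $x\in\cC_-$. There exist $a\in[0,\infty)^k$ and $b\in\R^k$ such that $J_\pm(a,b)\succeq0$,
\begin{equation}\label{signs}
\det J_+(a,b-x)\le0\quad(x\in\cC_+),\qquad\det J_-(a,b-x)\ge0\quad(x\in\cC_-),
\end{equation}
and either $A=0$ or $J_\pm(a,b)\preceq I$.
\end{lemma}

The idea is to make the eigenvalues pass through zero in pairs along each chain, so that the determinants do not change sign.

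\begin{proof}
\emph{Step 1: the equations.} Choose continuous, coordinatewise non-decreasing curves $\gamma_\pm:\R\to\R^k$ that pass through all the points of $\cC_\pm$ and equal $t\one$ for large $|t|$. Polygonal curves will do. Put
\[
\gamma_\pm^s(t)=s\,\gamma_\pm(t/s)\quad(0<s\le1),\qquad\gamma_\pm^0(t)=t\one .
\]
There is a constant $B$ with $\|\gamma_\pm^s(t)-t\one\|_\infty\le Bs$, so these curves are jointly continuous in $s$ and $t$.

Let $1\le l\le k-1$ and $a>0$. By (\ref{order}), the eigenvalues numbered $l$ and $l+1$ of $J_{\sigma_l}(a,b)$ are strictly separated from its other eigenvalues. Their eigenvectors therefore span a plane that depends smoothly on $(a,b)$. The set $(0,\infty)^k\times\R^k$ is convex, so these planes have a smooth choice of orthonormal basis. Let $Z_l(a,b)$ be the symmetric $2\times2$ matrix of $J_{\sigma_l}(a,b)$ restricted to the plane, in that basis. It vanishes exactly when both eigenvalues are zero.

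On $\Omega=(0,\infty)^k\times\R^k\times\R^{k-1}$ define
\[
\Phi_s(a,b,t)=\Bigl(e_0(a,b),\ \ e_k(a,b)-1,\ \ \bigl(Z_l(a,b-\gamma_{\sigma_l}^s(t_l))\bigr)_{l=1}^{k-1}\Bigr).
\]
A symmetric $2\times2$ matrix has three free entries. Hence $\Phi_s$ maps an open subset of $\R^{3k-1}$ into $\R^{3k-1}$. It is jointly continuous in $(s,a,b,t)$, and $\Phi_0$ is smooth.

\emph{Step 2: consequences of a zero.} Suppose that $\Phi_s(a,b,t)=0$. Then $0\preceq J_\pm(a,b)\preceq I$, which implies $0\le b_j\le1$ and $a_j\le1$. Since $J_{\sigma_l}(a,b-\gamma^s_{\sigma_l}(t_l))$ is singular, we also have $-B\le t_l\le1+B$.

Let $x$ lie on $\gamma_{\sigma_l}^s$. It is comparable with $\gamma^s_{\sigma_l}(t_l)$, where eigenvalues $l$ and $l+1$ both vanish. By monotonicity, these two eigenvalues of $J_{\sigma_l}(a,b-x)$ have a non-negative product.

For $J_-$ this covers the pairs $(1,2),(3,4),\dots$, leaving only $e_k$ when $k$ is odd. For $J_+$ it covers $(2,3),(4,5),\dots$, leaving $e_0$, and also $e_k$ when $k$ is even. Now $e_0(a,b-x)\le0$ if $x\ge0$, and $e_k(a,b-x)\ge0$ if $x\le\one$. Consequently
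\begin{equation}\label{oncurves}
\begin{aligned}
\det J_+(a,b-x)&\le0&&\text{for $x$ on $\gamma_+^s$ with }0\le x\le\one,\\
\det J_-(a,b-x)&\ge0&&\text{for $x$ on $\gamma_-^s$, with $x\le\one$ if $k$ is odd.}
\end{aligned}
\end{equation}
In particular, a zero of $\Phi_1$ proves the lemma.

\emph{Step 3: $\Phi_0$ has exactly one zero.} Take $a_j=1/4$ and $b_j=1/2$ for all $j$. For $0\le l\le k$, the vectors $y_j=e^{\pm i\pi lj/k}$ are eigenvectors of $J_{\sigma_l}$ with eigenvalue $t_l=\{1-\cos(\pi l/k)\}/2$. The eigenvalue is double for $1\le l\le k-1$, so this gives a zero of $\Phi_0$.

At any zero of $\Phi_0$, (\ref{disc}) and (\ref{oncurves}) show that $|\Delta(a,b-\tau\one)|\le2A$ for $0\le\tau\le1$. This polynomial in $\tau$ has leading coefficient $(-1)^k$. It takes the values $(-1)^l2A$ at the points $0=e_0<\dots<e_k=1$. By Chebyshev's alternation theorem it is $2\cdot4^{-k}T_k(1-2\tau)$, where $T_k$ is the Chebyshev polynomial, and $A=4^{-k}$. So $J_\pm(a,b)$ have the same spectra as the constant matrices above, and
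\[
\sum_j(b_j-\tfrac12)^2+2\sum_ja_j^2=\tfrac12\sum_\pm\tr\bigl(J_\pm-\tfrac12I\bigr)^2=\frac k8 .
\]
The inequality of the arithmetic and geometric means gives $2\sum_ja_j^2\ge2kA^{2/k}=k/8$. Hence $a_j=1/4$ and $b_j=1/2$, and the $t_l$ are then determined. (This is the familiar trace argument for the discrete form of Borg's theorem.)

\emph{Step 4: this zero is non-degenerate.} Let $(\dot a,\dot b,\dot t)$ lie in the kernel of the derivative of $\Phi_0$, and let $1\le l\le k-1$. At the zero, $J_{\sigma_l}(a,b-t_l\one)$ annihilates the $l$th plane, so the derivative of the basis makes no contribution to the derivative of $Z_l$. The bilinear form of $J_{\sigma_l}(\dot a,\dot b-\dot t_l\one)$ therefore vanishes on that plane, and on its complexification.

Evaluate this form at $(y,y)$, without conjugation, for $y_j=e^{i\pi lj/k}$. With $\omega=e^{2\pi i/k}$ we have $\sum_jy_j^2=\sum_j\omega^{lj}=0$, and so
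\[
\sum_j\dot b_j\omega^{lj}=2e^{i\pi l/k}\sum_j\dot a_j\omega^{lj}.
\]
Replacing $l$ by $k-l$ and conjugating gives the same equation with the opposite sign on the right. Both sums thus vanish for $1\le l\le k-1$, so $\dot a$ and $\dot b$ are constant vectors. The derivatives of $e_0$ and $e_k$ are then $\dot b_1-2\dot a_1$ and $\dot b_1+2\dot a_1$. These vanish only if $\dot a=\dot b=0$, and then $\dot t=0$ as well.

\emph{Step 5: continuation.} Let $\mathcal Z$ be the set of all $(s,a,b,t)\in[0,1]\times\Omega$ with $\Phi_s(a,b,t)=0$. By Step 2 it is bounded.

Suppose first that $A$ is bounded away from zero on $\mathcal Z$. Since $a_j\ge A$, the set $\mathcal Z$ is compact. Choose a bounded open set $U$, with closure in $\Omega$, that contains the zeros of every $\Phi_s$. By Steps 3 and 4, the Brouwer degree of $\Phi_0$ on $U$ at $0$ is $\pm1$. The degree is unchanged by a homotopy with no zeros on the boundary of $U$ (Deimling 1985, Chapter 1). So $\Phi_1$ has a zero, as required.

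Otherwise there is a sequence in $\mathcal Z$ along which $(s,a,b)$ converges to a limit $(s_*,a_*,b_*)$ with $A=0$. Suppose that $s_*=0$. For $0<\tau<1$, both $\gamma^s_+(\tau)$ and $\gamma^s_-(\tau)$ tend to $\tau\one$, and (\ref{oncurves}) gives $\Delta(a_*,b_*-\tau\one)=0$. This is impossible for a polynomial with leading coefficient $(-1)^k$, so $s_*>0$.

For $x\in\cC_\pm$, the point $sx$ lies on $\gamma_\pm^s$ and meets the conditions in (\ref{oncurves}). Passing to the limit and dividing the matrices by $s_*$ shows that $(a_*/s_*,b_*/s_*)$ satisfies (\ref{signs}), with $J_\pm\succeq0$ and $A=0$.
\end{proof}

\section{Proof of Lemma \ref{L1}}\label{poly}

Put $x_j(p)=(p_j-u_j)/(v_j-u_j)$, and take $(a,b)$ from Lemma \ref{L2} for the chains $\cC_+=x(\cC)$ and $\cC_-=x(\cC')$. Write $D(p)$ for the diagonal matrix with entries $p_j$, put $W=D(v-u)$, and define
\[
G=D(u)+W^{1/2}J_-(a,b)W^{1/2}.
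\]
Then $G\succeq D(u)$, so $G$ is positive definite. The required polynomial is
\begin{equation}\label{F}
F(p)=\frac{\det\bigl(G-D(p)\bigr)}{\det G}=\frac{\det J_-(a,b-x(p))}{\det J_-(a,b-x(0))},
\end{equation}
in which both denominators are positive.

It is multi-affine, $F(0)=1$, and $F\ge0$ on $\cC'$ by (\ref{signs}). For $p\in[0,u]$ we have $0\preceq G-D(p)\preceq G$, so $F(p)\le1$. Up to sign, the coefficients of $F$ are the principal minors of $G^{-1}$. These are positive, so
\begin{equation}\label{norm}
\|F\|=\det(I+G^{-1})\le\prod_j(1+1/u_j).
\end{equation}

Next we bound $F$ on $\cC$. By (\ref{disc}), $\det J_-=\det J_++4A$. By (\ref{signs}), the last numerator in (\ref{F}) is therefore at most $4A$ on $\cC$. If $A=0$ this gives $F\le0$ there. If $A>0$, put $g(p)=\Delta(a,b-x(p))/(2A)$, so that
\begin{equation}\label{Fg}
F\le\frac2{1+g(0)}\qquad\text{on }\cC .
\end{equation}

Follow the curve (\ref{curve}), on which $x(p(t))$ increases from $0$ to $\one$. Each function $e_l(a,b-x(p(t)))$ is continuous and non-increasing in $t$. Since $0\preceq J_\pm(a,b)\preceq I$, it is non-negative at $t=0$ and non-positive at $t=1$, so it has a zero $t_l$. Because $e_0<\dots<e_k$ everywhere, these zeros satisfy $t_0<\dots<t_k$. By (\ref{disc}), $g(p(t_l))=(-1)^l$.

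Now apply (\ref{lagrange}) at these nodes, first to $g(p(t))$ and then to $M$. Using $|M|\le1$ and (\ref{Minf}),
\[
g(0)=\sum_lw_l\ge\sum_l(-1)^lw_lM(t_l)=\cosh2\Lambda .
\]
With (\ref{Fg}), this gives $F\le2/(1+\cosh2\Lambda)=\sech^2\Lambda$ on $\cC$.

For the last assertion of the lemma, let $v=u+2\cdot\one$. Before making the construction, add to both chains the $k+1$ points $u+2\tau\one$, where $\tau$ runs through the extreme points of the degree $k$ Chebyshev polynomial for $[\frac12,1]$. These points lie between $\one$ and $v$, so the enlarged sets are chains that satisfy the same hypotheses.

At each such $\tau$, (\ref{signs}) gives $|\Delta(a,b-\tau\one)|\le2A$. A monic polynomial of degree $k$ has modulus at least $2\cdot8^{-k}$ at one of these points, so $A\ge8^{-k}$. In particular $J_-(a,b)\preceq I$, and so $G\preceq3I$. Also $\det J_+(a,b)\ge0$, and hence
\[
\det G\ge2^k\det J_-(a,b)\ge2^k\cdot4A\ge4^{-k}.
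\]
By (\ref{norm}), $\|F\|=\det(I+G)/\det G\le16^k$. \qed

\section{Proof of Proposition \ref{P2}}\label{exch}

By assumption, $\int\prod_{j\in S}p_j\,d\mu$ is a number $\beta_r$ that depends only on $r=|S|$, with $\beta_0=|\mu|$. We must find a finitely supported measure on $[0,1]$ with moments $\beta_0,\dots,\beta_k$. For one searcher this is trivial. By induction, ignoring one searcher, we may assume that $\beta_0,\dots,\beta_{k-1}$ are the moments of such a measure.

We use the following classical fact (Karlin and Studden 1966, Chapter II). These moments have finitely supported representing measures $\nu_\pm$, and there are polynomials $P_\pm$ of degree $k$ and leading coefficient $\pm1$ that vanish on the support of $\nu_\pm$. Each $P_\pm$ is a product of factors $t$, $1-t$ and $(t-z)^2$ with $0<z<1$. For an interior moment sequence, $\nu_\pm$ are the two principal representations. For a boundary sequence, both are the unique representation. Its polynomial has degree less than $k$, and can be padded with factors $t$ or $1-t$ to give either sign.

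Assign a different searcher to each linear factor of $P_\pm$. Replace $t$ by $p_j$, replace $1-t$ by $1-p_j$, and replace $(t-z)^2$ by $(p_h-z)(p_j-z')$. Here $z'$ is the largest value of $p_j$ among the profiles of $\mu$ with $p_h<z$, or $0$ if there are none. Since the profiles form a chain, every replacement is non-negative on the support of $\mu$.

Let $Q_\pm(t)$ be the resulting product with every $p_j$ set equal to $t$. It still has leading coefficient $\pm1$ and vanishes on the support of $\nu_\pm$. Let $\mathcal L$ be the linear functional with $\mathcal L(t^r)=\beta_r$. The integral of the product over $\mu$ is $\mathcal L(Q_\pm)$, so
\[
0\le\mathcal L(Q_\pm)=\mathcal L(Q_\pm)-\int Q_\pm\,d\nu_\pm=\pm\Bigl(\beta_k-\int t^k\,d\nu_\pm\Bigr).
\]
Thus $\beta_k$ lies between the $k$th moments of $\nu_+$ and $\nu_-$. A convex combination of these two measures has all the required moments. \qed

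\section{The sampling errors}\label{samp}

\subsection*{Proof of Theorem \ref{T2}}

Each item independently adds a unit coordinate vector, or zero, to $n$. Hence $E\|n-m(\mu)\|_2^2\le N$, and changing the outcome for one item changes $\|n-m(\mu)\|_2$ by at most $\sqrt2$. The bounded differences inequality (McDiarmid 1989) gives
\[
\Pr\bigl(\|n-m(\mu)\|_2>\sqrt N+z\bigr)\le e^{-z^2/N}\qquad(z>0).
\]
With probability at least $1-\alpha$, then, $\mu$ belongs to the set in (\ref{limit}), and $L_\alpha\le N$.

On this event, any $\mu'$ in that set with $|\mu'|\le N$ has $\|m(\mu)-m(\mu')\|_2\le2\kappa\sqrt N$. Take $F$ from Lemma \ref{L1}. Since $|1-F(\one_S)|\le\|F\|$, (\ref{obs}) and the Cauchy--Schwarz inequality turn (\ref{deduce}) into
\begin{equation}\label{stable}
|\mu'|\ge\mu([u,v])\tanh^2\Lambda-2^{1+k/2}\kappa\sqrt N\,\|F\| .
\end{equation}
This proves (a).

For (b), scale the pair from Section \ref{extremal} so that $|\mu|=1$ and $|\mu'|=\tanh^2\Lambda$. From each, generate a random actual population by placing an independent Poisson number of items at each profile, with mean $\theta$ times its weight. The counts $n_S$ are then independent Poisson variables with means $\theta m_S$, so they have the same distribution in the two cases.

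As $\theta\to\infty$, $N/\theta$ tends in probability to $1$ under $\mu$ and to $\tanh^2\Lambda$ under $\mu'$. The validity of $L'$ under $\mu'$ gives $\Pr\{L'\le(\tanh^2\Lambda+\eta/2)\theta\}\ge1-\alpha-o(1)$, and the same must hold under $\mu$. Under $\mu$, the event that $N\ge\theta/2$ and $L'\le(\tanh^2\Lambda+\eta)N$ thus has probability at least $1-\alpha-o(1)$. Conditioning on the generated population gives a fixed population with the stated property. \qed

\subsection*{Proof of Theorem \ref{T3}}

(a) The error probabilities $\alpha/\{K(K-1)\}$ sum to at most $\alpha$. With probability at least $1-\alpha$, the event used in the preceding proof therefore holds for every $K$, and $L_\alpha^*\le N$. We work on this event. The lower bound is trivial if $N_\varepsilon=0$, and also for $N<e^{26}$ if $C$ is large enough. In the remaining case take
\[
K=\min\{k,\lfloor(\log N)/13\rfloor\},
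\]
so that $K\ge2$ and $K\ge\min(k,\log N)/26$.

Each team has at least $k/(2K)$ members. It finds each of the $N_\varepsilon$ items with probability at least
\[
1-e^{-k\varepsilon/(2K)}\ge\varepsilon',\qquad\text{where }\varepsilon'=\tfrac14\min(k\varepsilon/K,1).
\]
Let $u$ be the smallest team profile of these items, and put $v=u+2\cdot\one$. Every team profile is comparable with $u$, at least $N_\varepsilon$ items lie in $[u,v]$, and $u_j/v_j\ge\varepsilon'/3$. Hence
\[
\Lambda\ge K\sqrt{\varepsilon'/3}=\frac{\min\{\sqrt{k\varepsilon K},K\}}{\sqrt{12}}\ge\frac{R(N)}{26\sqrt{12}} .
\]

Apply (\ref{stable}) to the teams, using the bound $\|F\|\le16^K$ from Lemma \ref{L1}. The value of $\kappa$ for $K$ teams is at most $\kappa(1+\sqrt{2\log K})$. Since $16\sqrt2<25$ and $25^K\le N^{1/4}$, the last term in (\ref{stable}) is at most an absolute constant times $\kappa N^{3/4}$. Finally $\tanh^2\Lambda\ge1-4e^{-2\Lambda}$ and $N^{3/4}\le Ne^{-R(N)/4}$, which proves (a).

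(b) Put $d=\min\{k,\lceil2\log\bar N\rceil\}$. Let $w=1$ if $d=k$, and $w=d/(2e^2k)$ otherwise. The hypotheses give $\varepsilon/w\le1/4$. Take the pair of Section \ref{extremal} for $d$ searchers, with $u=\varepsilon\one$ and $v=w\one$. After scaling, it gives measures $\mu$ and $\mu'$ on $[\varepsilon,w]$ whose moments of orders $1,\dots,d$ agree. Their masses are $1$ and $1-\delta$, where $\delta=\sech^2\Lambda$ and
\[
\Lambda=d\artanh\sqrt{\varepsilon/w}\le1.1\,d\sqrt{\varepsilon/w}\le1.1\sqrt{2e^2k\varepsilon d}\le7.5\,R(\bar N).
\]
The last step uses $d\le\min(k,3\log\bar N)$ and $k\varepsilon\le\log\bar N$. Since $R(\bar N)\le(\log\bar N)/60$, we have $\delta\ge e^{-15R(\bar N)}\ge\bar N^{-1/4}$.

Regard $\mu$ and $\mu'$ as populations for $k$ identical searchers, and generate Poisson populations as before, with $\theta=\bar N/2$. If $d=k$, the counts have the same distribution in both cases. Otherwise, expanding each $\pi_S$ in powers of $p$ bounds the total variation distance between the two distributions by
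\[
\theta\sum_{S\ne\emptyset}|m_S(\mu)-m_S(\mu')|\le2\theta\sum_{r>d}\binom kr(2w)^r\le\bar N\sum_{r>d}e^{-r}\le\frac1{\bar N},
\]
where we used $\binom kr\le(ek/r)^r$.

The two population sizes are Poisson, with means $\theta$ and $\theta(1-\delta)$. Call a size typical if it is within $\theta\delta/4$ of its mean. A typical size is at most $\bar N$, and by Chebyshev's inequality each size is typical except with probability at most $32/\sqrt{\bar N}$.

If the size is typical and $|\hat N-N|<\theta\delta/4$, then comparing $\hat N$ with $\theta(1-\delta/2)$ identifies the case correctly. The two probabilities of a typical size together with an error of at least $\theta\delta/4$ therefore sum to at least $1-1/\bar N-64/\sqrt{\bar N}$. This exceeds $2/3$ when $N_0$ is large, so one of them is at least $1/3$. Conditioning on the generated population proves (b), since $\theta\delta/4=\bar N\delta/8$. \qed

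\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Borwein, P. and Erd\'elyi, T. (1995). \emph{Polynomials and Polynomial Inequalities}. Springer.

Chao, A. (1987). Estimating the population size for capture-recapture data with unequal catchability. \emph{Biometrics} 43, 783--791.

Deimling, K. (1985). \emph{Nonlinear Functional Analysis}. Springer.

Donoho, D. L. (1988). One-sided inference about functionals of a density. \emph{Annals of Statistics} 16, 1390--1420.

Farcomeni, A. and Tardella, L. (2012). Identifiability and inferential issues in capture-recapture experiments with heterogeneous detection probabilities. \emph{Electronic Journal of Statistics} 6, 2602--2626.

Fienberg, S. E., Johnson, M. S. and Junker, B. W. (1999). Classical multilevel and Bayesian approaches to population size estimation using multiple lists. \emph{Journal of the Royal Statistical Society A} 162, 383--405.

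Holland, P. W. and Rosenbaum, P. R. (1986). Conditional association and unidimensionality in monotone latent variable models. \emph{Annals of Statistics} 14, 1523--1543.

Johndrow, J. E., Lum, K. and Manrique-Vallier, D. (2016). Estimating the observable population size from biased samples: a new approach to population estimation with capture heterogeneity. arXiv:1606.02235.

Kadane, J. B., Meyer, M. M. and Tukey, J. W. (1999). Yule's association paradox and ignored stratum heterogeneity in capture-recapture studies. \emph{Journal of the American Statistical Association} 94, 855--859.

Karamata, J. (1948). In\'egalit\'es relatives aux quotients et \`a la diff\'erence de $\int fg$ et $\int f\int g$. \emph{Publications de l'Institut Math\'ematique (Belgrade)} 2, 131--145.

Karlin, S. and Studden, W. J. (1966). \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience.

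Li, X. and Yang, C. (2026). Recalibrating many questions with few labels: minimax rates and identification limits. arXiv:2610.18488.

Linial, N. and Nisan, N. (1990). Approximate inclusion-exclusion. \emph{Combinatorica} 10, 349--365.

Link, W. A. (2003). Nonidentifiability of population size from capture-recapture data with heterogeneous detection probabilities. \emph{Biometrics} 59, 1123--1130.

Mao, C. X. (2008). On the nonidentifiability of population sizes. \emph{Biometrics} 64, 977--981.

Mao, C. X., Huang, R. and Zhang, S. (2017). Petersen estimator, Chapman adjustment, list effects, and heterogeneity. \emph{Biometrics} 73, 167--173.

Mao, C. X. and Lindsay, B. G. (2007). Estimating the number of classes. \emph{Annals of Statistics} 35, 917--930.

McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press.

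Mokken, R. J. (1971). \emph{A Theory and Procedure of Scale Analysis}. Mouton.

Rivest, L.-P. and Baillargeon, S. (2007). Applications and extensions of Chao's moment estimator for the size of a closed population. \emph{Biometrics} 63, 999--1006.

Sekar, C. C. and Deming, W. E. (1949). On a method of estimating birth and death rates and the extent of registration. \emph{Journal of the American Statistical Association} 44, 101--115.

Teschl, G. (2000). \emph{Jacobi Operators and Completely Integrable Nonlinear Lattices}. American Mathematical Society.

van Moerbeke, P. (1976). The spectrum of Jacobi matrices. \emph{Inventiones Mathematicae} 37, 45--81.

Webster, A. J. and Kemp, R. (2013). Estimating omissions from searches. \emph{The American Statistician} 67, 82--89.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics} 47, 857--883.

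\endgroup

\end{document}
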